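# An Averaging Working Set Method for Compressed Sensing with Optimal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study working set methods for $\min_{x\in\mathbb R^n}\frac12\|Ax-b\|^2+\eta\|x\|_1$, where $A$ is an arbitrary matrix with $\|A\|\le1$ and $\|b\|=1$. Cheng and Wong proved that their dynamic working set method attains an additive error $\varepsilon/\eta^2$ after releasing $O(\frac1\varepsilon s\log s\log\frac1\varepsilon)$ variables to the solver, where $s$ is the support size of the optimal solution. We give a method, AWS, that finds an *exact* optimal solution after releasing at most $49/\eta^2$ variables in total and calling the solver at most $18\eta^{-2/3}$ times. The first bound is below $25/\varepsilon$ for every non-trivial $\varepsilon$, and neither bound depends on $\varepsilon$, $s$, or the dimensions of $A$. Both bounds are optimal up to constant factors among working set algorithms, even if randomization and a small constant error are allowed.

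## 1 Introduction

In compressed sensing, a sparse signal $z\in\mathbb R^n$ is to be reconstructed from $k\ll n$ measurements $b=Az+\nu$, where $A\in\mathbb R^{k\times n}$ and $\nu$ is noise [4]. A standard way to do so is to solve the Lasso problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\tfrac12\|Ax-b\|^2+\eta\|x\|_1. \tag{1}$$

A working set method calls a solver on a small set of variables, with the others held at zero. It then computes the full gradient and uses it to choose the next set. A variable is *released* each time it enters the working set. Two quantities govern the cost. The total number of releases bounds the size of every subproblem and every intermediate solution. The number of iterations counts the solver calls and the passes over $A$.

We work in the setting of Cheng and Wong [5]. The matrix $A$ is arbitrary subject to $\|A\|\le1$, space is scaled so that $\|b\|=1$, and $\eta=\alpha\|A^tb\|_\infty$ for a fixed $\alpha\in(0,1)$. The solver returns an optimal solution of each subproblem. We determine the optimal worst-case order of both quantities as functions of $\eta$.

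**Related work.** Working set solvers for (1) include Blitz [9], Celer [13], and Skglm [3]. The work closest to ours is the dynamic working set method (DWS) [5], which has a step size $\tau$ and a growth factor $h\in(1,2]$. Theorem 1 of [5] bounds the number of releases made before the error falls to $\varepsilon/\eta^2$. The bound is $O(\frac1\varepsilon(s+\tau)\log(s+\tau)\log\frac\eta\varepsilon)$ if $h$ is chosen close enough to 1 in terms of $\varepsilon$, and $O(\frac1\varepsilon k\log k\log\frac\eta\varepsilon)$ otherwise.

A stronger benchmark comes from fully corrective greedy selection [8, 18]. Its standard analysis gives the same error with $O(1/\varepsilon)$ releases and iterations; see Appendix A. All these bounds diverge as $\varepsilon\to0$.

An exact solution can be obtained by following an approximate method with safe screening [6]. Once the error is a small multiple of $\eta^2$, all but $O(\eta^{-2})$ variables can be discarded, and one solver call finishes the computation. An optimal solution has $L_1$-norm at most $1/(2\eta)$. For this radius and error, the known rates give $O(\eta^{-4})$ releases and iterations for greedy selection and $O(\eta^{-2})$ gradient evaluations for FISTA [2]. Ouyang [17] recently obtained the rate $O(T^{-3})$ for quadratics on an $L_1$-ball with $T$ gradient evaluations; see [10, 11] for general smooth functions. At the same radius and error, this rate corresponds to $O(\eta^{-4/3})$ evaluations. These accelerated rates do not bound the supports of the iterates.

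More is known for special matrices. Under restricted eigenvalue conditions, homotopy methods keep their iterates sparse and converge linearly [22, 23]. For $L_1$-regularized PageRank, the sign pattern of the matrix allows the working set to stay inside the optimal support [12, 20]. Neither property is available for an arbitrary $A$.

**Our contributions.** We change the rule for updating the working set and obtain the averaging working set method (AWS). It has no tuning parameter. We prove that AWS stops at an exact minimizer of (1) after at most $49/\eta^2$ releases and $18\eta^{-2/3}$ solver calls (Theorem 1). No uniqueness, non-degeneracy, or conditioning assumption is needed.

If $\varepsilon\ge\eta^2/2$, the zero vector already has error at most $\varepsilon/\eta^2$. In all other cases $49/\eta^2<25/\varepsilon$. So Theorem 1 removes the factors $s$ and $k$ and both logarithms from the bounds in [5], replaces $1/\varepsilon$ by the smaller quantity $1/\eta^2$, and reduces the error to zero. It also improves the exponents obtained above by screening, from $4$ to $2$ for releases and from $4/3$ to $2/3$ for gradient evaluations.

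We prove matching lower bounds (Theorem 2). Even to reach a small constant error, every randomized working set algorithm needs $\Omega(\eta^{-2})$ releases and $\Omega(\eta^{-2/3})$ gradient evaluations in the worst case. The first bound holds already for $s=2$. Some change to DWS is necessary, because DWS can take $\Omega(\eta^{-2})$ iterations to terminate (Appendix A). Our results are theoretical, and we report no experiments.

Several ingredients have precedents. Wei and Yang [20] release only variables that violate optimality by a fixed margin, while the strong rules [19] admit variables that nearly violate it. Past dual solutions are combined in stabilized column generation [21] and in Celer [13]. Our weights resemble the variable step sizes of Garg and Könemann [7], and we use Hölder's inequality in the manner of Monteiro and Svaiter [15]. The main new step is Lemma 6. It shows that thresholding a suitable average of gradients halves the $L_1$-mass of the optimal solution outside the working set.

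**Notations.** We write $(x)_j$ for the $j$-th coordinate of $x$, $\operatorname{supp}(x)$ for the set of indices of its non-zero coordinates, and $\|\cdot\|$ for the Euclidean and spectral norms. Let $f(x)=\frac12\|Ax-b\|^2$. Fix any minimizer $x_*$ of $F$, and let $s=|\operatorname{supp}(x_*)|$. The $j$-th column of $A$ is $a_j$, and $A_S$ is the submatrix of the columns in $S\subseteq[n]$. Define $\phi_m=\max_{|S|\le m}\|A_S\|^2$. Then $\phi_1=\max_j\|a_j\|^2$ and $\eta^2<\phi_1\le\phi_m\le1$.

## 2 Algorithm AWS

A vector is *optimal for* $W\subseteq[n]$ if it minimizes $F$ among the vectors supported in $W$. Iteration $r$ has a working set $W_r$ and a solution $x_r$ that is optimal for $W_r$. Define

$$\theta_r=b-Ax_r,\qquad u_r=A^t\theta_r=-\nabla f(x_r),\qquad v_r=\|u_r\|_\infty-\eta .$$

The number $v_r$ is the largest violation of the optimality conditions. All thresholds in Algorithm 1 are multiples of $\mu=\eta/7$.

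---

**Algorithm 1** AWS

1. Set $\mu\leftarrow\eta/7$, $W_0\leftarrow\emptyset$, $x_0\leftarrow0$, $\omega\leftarrow0$, $\sigma\leftarrow0\in\mathbb R^n$, and $r\leftarrow0$.
2. Compute $u_r$ and $v_r$. If $v_r\le0$, **return** $x_r$.
3. Set $\omega\leftarrow\omega+1/v_r$ and $\sigma\leftarrow\sigma+u_r/v_r$.
4. If $\omega<1/\mu$, take a *growing step*:
$$W_{r+1}\leftarrow W_r\cup\{j:|(u_r)_j|>\eta+\mu\}.$$
5. Otherwise, take a *closing step*: let $\bar u\leftarrow\sigma/\omega$, set
$$W_{r+1}\leftarrow\operatorname{supp}(x_r)\cup\{j:|(\bar u)_j|>3\mu\}\cup\{j\in W_r:|(\bar u)_j|>\mu\},$$
and reset $\omega\leftarrow0$ and $\sigma\leftarrow0$.
6. Call the solver to obtain $x_{r+1}$, optimal for $W_{r+1}$. Set $r\leftarrow r+1$ and go to line 2.

---

As in [5], $\tau_{r+1}=|W_{r+1}\setminus W_r|$ denotes the number of variables released into $W_{r+1}$. A variable that leaves and returns is counted again.

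The iterations are divided into consecutive *phases*, numbered from 1. A phase ends with a closing step or with the iteration that returns. It is *complete* in the former case. The two kinds of steps serve different purposes.

- A growing step releases only variables whose violation exceeds $\mu$. The decrease in $F$ pays for these releases. Each variable can have such a violation only once per phase, so the average $\bar u$ has no large violation.
- A closing step releases every variable that is large in $\bar u$, whether or not it is violated. It also scales back the working set. The threshold $\mu$ for staying is lower than the threshold $3\mu$ for entering, which limits how often a variable can leave and return.

## 3 Theoretical analysis

Let $\theta_*=b-Ax_*$, $u_*=A^t\theta_*$, and $\Delta_r=F(x_r)-F(x_*)$. Since $F(0)=\frac12$,

$$2\Delta_0+\|\theta_*\|^2+2\eta\|x_*\|_1=1. \tag{2}$$

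Lemmas 1–3 collect standard facts. Lemmas 4–6 analyze one phase, and Lemmas 7 and 8 count the iterations and the releases. Theorem 1 combines them.

**Lemma 1.** *Let $\operatorname{supp}(x)\subseteq W$ and $u=A^t(b-Ax)$. Then $x$ is optimal for $W$ if and only if $|(u)_j|\le\eta$ for all $j\in W$ and $(u)_j=\eta\cdot\operatorname{sign}((x)_j)$ for all $j\in\operatorname{supp}(x)$. In that case, for every $x'\in\mathbb R^n$,*

$$F(x')-F(x)=\tfrac12\|A(x'-x)\|^2+\eta\|x'\|_1-\langle u,x'\rangle. \tag{3}$$

*Proof.* The two conditions say that zero is a subgradient at $x$ of $F$ restricted to the coordinates in $W$. They imply $\langle u,x\rangle=\eta\|x\|_1$. Combining this with $f(x')-f(x)=\frac12\|A(x'-x)\|^2-\langle u,x'-x\rangle$ gives (3). ∎

**Lemma 2.** *The following hold in every iteration $r$.*

*(i) If $v_r\le0$, then $x_r$ minimizes $F$.*

*(ii) If $v_r>0$, then $\|\theta_r-\theta_{r+1}\|^2\le2(\Delta_r-\Delta_{r+1})$. In particular, $\Delta_{r+1}\le\Delta_r$.*

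*(iii) $\|\theta_r-\theta_*\|^2\le2\Delta_r$.*

*(iv) $\Delta_r\le\langle u_r,x_*\rangle-\eta\|x_*\|_1$.*

*Proof.* In (3), $\eta\|x'\|_1-\langle u,x'\rangle\ge0$ whenever $|(u)_j|\le\eta$ on $\operatorname{supp}(x')$. Taking $x=x_r$ and any $x'$ gives (i). Both kinds of steps ensure $\operatorname{supp}(x_r)\subseteq W_{r+1}$, so taking $x=x_{r+1}$ and $x'=x_r$ gives (ii). Taking $W=[n]$, $x=x_*$, and $x'=x_r$ gives (iii). For (iv), take $x=x_r$ and $x'=x_*$, and drop the squared term. ∎

Call $\lambda>0$ *admissible* if, for all $\zeta\in\mathbb R^k$ with $\|\zeta\|\le1$,

$$\bigl|\{j:|\langle a_j,\zeta\rangle|\ge\mu\}\bigr|\le\lambda\|\zeta\|^2/\mu^2. \tag{4}$$

The next lemma is the usual counting argument for the support size of a Lasso solution (e.g. [14]).

**Lemma 3.** *The value $\lambda=1$ is admissible. So is $\lambda=\phi_m$ for every integer $m\ge1$ with $m>\phi_m/\mu^2$.*

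*Proof.* Let $S$ be the set in (4). Every $S'\subseteq S$ satisfies $|S'|\mu^2\le\|A_{S'}^t\zeta\|^2\le\|A_{S'}\|^2\|\zeta\|^2$. Taking $S'=S$ proves the first claim. If $m>\phi_m/\mu^2$, the same inequality rules out a subset $S'$ of size $m$. Hence $|S|<m$ and $\|A_S\|^2\le\phi_m$, which proves the second claim. ∎

**Lemma 4.** *A phase that starts at iteration $r_0$ has at most $(2\phi_1\Delta_{r_0}/\mu^2)^{1/3}$ growing steps.*

*Proof.* Suppose that the first $t$ iterations of the phase take growing steps. All sums below range over these iterations. By line 4, $\sum1/v_r<1/\mu$, so each $v_r$ exceeds $\mu$. An index $j$ with $|(u_r)_j|=\eta+v_r$ therefore belongs to $W_{r+1}$, and $|(u_{r+1})_j|\le\eta$ by Lemma 1. By Lemma 2(ii),

$$v_r^2\le\langle a_j,\theta_r-\theta_{r+1}\rangle^2\le2\phi_1(\Delta_r-\Delta_{r+1}). \tag{5}$$

Thus $\sum v_r^2\le2\phi_1\Delta_{r_0}$. Hölder's inequality gives

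$$t=\sum v_r^{-2/3}v_r^{2/3}\le\Bigl(\sum1/v_r\Bigr)^{2/3}\Bigl(\sum v_r^2\Bigr)^{1/3}\le(2\phi_1\Delta_{r_0}/\mu^2)^{1/3}.\qquad∎$$

In particular, every phase is finite. Let $V_p$ be the first working set of phase $p$, and let

$$R_p=\sum_{j\notin V_p}|(x_*)_j|$$

be the mass of $x_*$ that it misses. As $V_1=\emptyset$, we have $R_1=\|x_*\|_1$.

Suppose that phase $p$ is complete. Let $I_p$ be its set of iterations, including the one that takes the closing step. Let $\omega_p=\sum_{r\in I_p}1/v_r$, so $\omega_p\ge1/\mu$. The weights $w_r=1/(\omega_pv_r)$ for $r\in I_p$ are positive and sum to 1. Define

$$\bar\theta_p=\sum_{r\in I_p}w_r\theta_r,\qquad\bar u_p=A^t\bar\theta_p,\qquad D_p=\sum_{r\in I_p}w_r\Delta_r.$$

Then $\bar u_p$ is the vector $\bar u$ used in the closing step. By convexity, Lemma 2, and (2),

$$\|\bar\theta_p-\theta_*\|^2\le2D_p\le2\Delta_0\le1. \tag{6}$$

**Lemma 5.** *Let phase $p$ be complete. Then $|(\bar u_p)_j|\le\eta$ for all $j\in V_p$, and $|(\bar u_p)_j|\le\eta+2\mu$ for all $j\in[n]$.*

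*Proof.* The sets $W_r$ for $r\in I_p$ form an increasing chain starting from $V_p$. If $j\in V_p$, Lemma 1 gives $|(u_r)_j|\le\eta$ for all $r\in I_p$, and the first claim follows.

Take any $j$, and suppose that $|(u_r)_j|>\eta+\mu$ for some $r\in I_p$. Then $j$ belongs to the working set of every later iteration $r'\in I_p$, so $|(u_{r'})_j|\le\eta$. Hence there is at most one such $r$. In the bound

$$|(\bar u_p)_j|-\eta\le\sum_{r\in I_p}w_r\bigl(|(u_r)_j|-\eta\bigr),$$

this exceptional iteration contributes at most $w_rv_r=1/\omega_p\le\mu$. The others contribute at most $\mu\sum_rw_r=\mu$ in total. ∎

**Lemma 6.** *Every complete phase $p$ satisfies*

$$D_p+4\mu R_{p+1}\le2\mu R_p. \tag{7}$$

*Consequently, $D_p\le2^{2-p}\mu\|x_*\|_1$, and the sum of $D_p$ over all complete phases is at most $2\mu\|x_*\|_1$.*

*Proof.* The right side of Lemma 2(iv) is affine in $u_r$. Averaging it with the weights $w_r$ gives

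$$D_p\le\langle\bar u_p,x_*\rangle-\eta\|x_*\|_1\le\sum_{j=1}^n|(x_*)_j|\cdot\bigl(|(\bar u_p)_j|-\eta\bigr).$$

Split the indices into three groups.

- If $j\notin V_{p+1}$, then $|(\bar u_p)_j|\le3\mu=\eta-4\mu$ by line 5. These indices contribute at most $-4\mu R_{p+1}$.
- The indices in $V_{p+1}\cap V_p$ contribute at most zero by Lemma 5.
- The indices in $V_{p+1}\setminus V_p$ contribute at most $2\mu R_p$ by Lemma 5.

This proves (7). Since $D_p\ge0$, we get $R_{p+1}\le R_p/2$, and so $D_p\le2\mu R_p\le2^{2-p}\mu R_1$. Inequality (7) also gives $D_p\le2\mu(R_p-R_{p+1})$, which telescopes. ∎

**Lemma 7.** *AWS returns in an iteration $\kappa\le18(\phi_1/\eta^2)^{1/3}$.*

*Proof.* We first show that if phase $p$ is complete and $\phi_1D_p<8\mu^2$, then AWS returns in the first iteration $r$ of phase $p+1$. Take any $j\in\operatorname{supp}(x_*)$. By Lemma 1, $|(u_*)_j|=7\mu$. By (6),

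$$|(\bar u_p-u_*)_j|\le\sqrt{2\phi_1D_p}<4\mu.$$

So $|(\bar u_p)_j|>3\mu$, which puts $j$ in $V_{p+1}$. Thus $\operatorname{supp}(x_*)\subseteq W_r$ and $\Delta_r=0$. Lemma 2(iii) gives $u_r=u_*$, and hence $v_r\le0$.

Let $M=\frac72\phi_1/\eta^2$, so $M>\frac72$. By (2), $\|x_*\|_1\le1/(2\eta)$. Lemma 6 then gives

$$\phi_1D_p/\mu^2\le2^{2-p}M.$$

If $p\ge1$ and phase $p+1$ is complete, the previous paragraph forces $2^{2-p}M\ge8$, that is, $p+1\le\log_2M$. As $\log_2M>1$, there are at most $\log_2M$ closing steps in all cases.

By Lemma 4 and (2), phase 1 has at most $(\phi_1/\mu^2)^{1/3}=(14M)^{1/3}$ growing steps. The errors $\Delta_r$ do not increase, so phase $p+1$ starts with error at most $D_p$. By Lemma 4, it has at most $(2^{3-p}M)^{1/3}$ growing steps.

The index $\kappa$ equals the total number of steps. Using $\log_2M\le1.6M^{1/3}$, we obtain

$$\kappa\le\Bigl(1.6+14^{1/3}+\frac{2}{2^{1/3}-1}\Bigr)M^{1/3}\le11.72\,M^{1/3}\le18(\phi_1/\eta^2)^{1/3}.\qquad∎$$

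**Lemma 8.** *For every admissible $\lambda$, $\sum_{r=1}^{\kappa}\tau_r\le\lambda/\mu^2$.*

*Proof.* We apply (4) to the vectors $\theta_r-\theta_{r+1}$, $\theta_*$, and $\bar\theta_p-\theta_*$. All have norm at most 1 by Lemma 2(ii), (2), and (6).

Suppose that a growing step in iteration $r$ releases $j$. Then $|(u_r)_j|>\eta+\mu$ and $|(u_{r+1})_j|\le\eta$, so $|\langle a_j,\theta_r-\theta_{r+1}\rangle|>\mu$. By (4) and Lemma 2(ii), $\tau_{r+1}\le2\lambda(\Delta_r-\Delta_{r+1})/\mu^2$. The growing steps therefore make at most $2\lambda\Delta_0/\mu^2$ releases.

For the closing steps, define

$$C=\{j:|(u_*)_j|\ge2\mu\},\qquad B_p=\{j:|(\bar u_p-u_*)_j|\ge\mu\}.$$

Let $n_j$ be the number of complete phases $p$ with $j\in B_p$.

- Case 1: $j\notin C$. If the closing step of phase $p$ releases $j$, then $|(\bar u_p)_j|>3\mu$, and so $j\in B_p$. Closing steps thus release $j$ at most $n_j$ times.
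- Case 2: $j\in C$. Between two releases, $j$ must be removed from the working set. This can happen only in the closing step of a phase $p$ with $|(\bar u_p)_j|\le\mu$, and then $j\in B_p$. So $j$ is released at most $1+n_j$ times.

The closing steps therefore make at most $|C|+\sum_p|B_p|$ releases. By (4), (6), and Lemma 6,

$$|C|\le\frac{\lambda\|\theta_*\|^2}{\mu^2},\qquad\sum_p|B_p|\le\frac{2\lambda}{\mu^2}\sum_pD_p\le\frac{\lambda}{\mu^2}\cdot4\mu\|x_*\|_1.$$

Adding the contributions and using $4\mu\le2\eta$ and (2), we get

$$\sum_{r=1}^\kappa\tau_r\le\frac\lambda{\mu^2}\bigl(2\Delta_0+\|\theta_*\|^2+2\eta\|x_*\|_1\bigr)=\frac\lambda{\mu^2}.\qquad∎$$

**Theorem 1.** *Let $\|A\|\le1$, $\|b\|=1$, and $0<\eta<\|A^tb\|_\infty$. AWS returns an exact minimizer of $F$ after $\kappa$ calls of the solver, and the following bounds hold.*

- *$\kappa\le18(\phi_1/\eta^2)^{1/3}\le18\,\eta^{-2/3}$.*
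- *$\sum_{r=1}^\kappa\tau_r\le49/\eta^2$.*
- *$\sum_{r=1}^\kappa\tau_r\le49\phi_m/\eta^2$ for every integer $m\ge1$ with $m>49\phi_m/\eta^2$.*

*The bounds on $\sum_r\tau_r$ also apply to every $|W_r|$ and every $|\operatorname{supp}(x_r)|$.*

*Proof.* Lemmas 2(i) and 7 give exactness and the bound on $\kappa$. Lemmas 3 and 8 give both bounds on the releases, as $1/\mu^2=49/\eta^2$. Since $W_0=\emptyset$, we have $|\operatorname{supp}(x_r)|\le|W_r|\le\sum_{i\le r}\tau_i$. ∎

*Remark 1.* An iteration takes $O(kn)$ time apart from the solver, and the averaging needs one extra vector in $\mathbb R^n$. So (1) is solved exactly in $O(kn\,\eta^{-2/3})$ time plus $O(\eta^{-2/3})$ solver calls on $O(\eta^{-2})$ variables each.

*Remark 2.* For the usual sensing matrices, the number of releases is linear in the sparsity of the signal. Let $b=Az+\nu$, where $z$ has $s_0$ non-zeros and $\|\nu\|\le\frac12\|Az\|$. Let $m=\lceil200s_0/\alpha^2\rceil$. Suppose that for some $\gamma>0$, every $x$ with at most $m$ non-zeros satisfies

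$$\tfrac12\gamma\|x\|^2\le\|Ax\|^2\le\tfrac32\gamma\|x\|^2.$$

A scaled Gaussian matrix has this restricted isometry property with high probability when $k\ge C_\alpha s_0\ln(en/s_0)$, where $C_\alpha$ depends only on $\alpha$ [1]. The angle between $b$ and $Az$ is at most $\pi/6$, so

$$\sqrt{3\gamma/8}\,\|z\|\le\tfrac{\sqrt3}2\|Az\|\le\langle A^tb,z\rangle\le(\eta/\alpha)\sqrt{s_0}\,\|z\|.$$

Hence $\phi_m/\eta^2\le3\gamma/(2\eta^2)\le4s_0/\alpha^2$, and $49\phi_m/\eta^2<m$. By Theorem 1, AWS finds an exact solution with at most $196s_0/\alpha^2$ releases and $29(s_0/\alpha^2)^{1/3}$ solver calls. It does not need to know $s_0$.

*Remark 3.* Theorem 1 extends to other smooth losses, such as a scaled logistic loss. Let $f(x)=\ell(Ax)$, where $\ell\ge0$ is convex, $\nabla\ell$ is 1-Lipschitz, and $\ell(0)\le\frac12$. Assume $0<\eta<\|\nabla f(0)\|_\infty$, and use $\theta(x)=-\nabla\ell(Ax)$ in place of $b-Ax$. By [16, Theorem 2.1.5],

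$$\ell(y')\ge\ell(y)+\langle\nabla\ell(y),y'-y\rangle+\tfrac12\|\nabla\ell(y')-\nabla\ell(y)\|^2.$$

So (3) holds with "$\ge$" and with $\|\theta(x')-\theta(x)\|$ in place of $\|A(x'-x)\|$. Moreover, $0\le\ell(y-\nabla\ell(y))\le\ell(y)-\frac12\|\nabla\ell(y)\|^2$, so (2) holds with "$\le$". The proofs use (2) and (3) only in these directions.

## 4 Lower bounds

A *working set algorithm* is given $b$, $\eta$, the dimensions of $A$, and the norms of its columns. It learns more about $A$ through two operations, which it may interleave freely.

- It may *release* an index $j$ and receive $a_j$.
- It may make a *gradient query* at any $x$ supported on the indices released so far and receive all of $\nabla f(x)$.

The output must be supported on the released indices. Randomization and unlimited computation are allowed, so solving subproblems is free. The model contains AWS, DWS, and greedy selection. It also contains proximal gradient methods, if a variable is released when it first becomes non-zero. The lower bounds concern this model and do not apply to algorithms with other access to $A$.

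An instance is *normalized* if $\|A\|\le1$, $\|b\|=1$, and $\eta=\alpha\|A^tb\|_\infty$. Our first construction plants a sparse solution in the familiar simplex example for greedy methods [8]. The second hides Nesterov's tridiagonal chain [16] among dummy columns.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $\delta=(1-\alpha)^2/12$ and $0<\eta\le\min\{\alpha/5,(1-\alpha)/108\}$. In each case below, there is a normalized instance on which the algorithm has additive error at least $\delta$ with probability at least $1/2$.*

*(i) The algorithm makes at most $\alpha^2/(10\eta^2)$ releases and any number of gradient queries. The instance can be chosen with a unique minimizer and $s=2$.*

*(ii) The algorithm makes at most $\frac12\bigl(\frac{1-\alpha}{36\eta}\bigr)^{2/3}$ gradient queries and at most $Q$ releases, for an arbitrary integer $Q\ge1$. The instance has $n=O(Q\eta^{-2/3})$.*

*Proof.* We give distributions over instances on which every deterministic algorithm fails with probability at least $1/2$. The theorem follows by averaging over the random bits. We regard an algorithm as defined for every sequence of answers, and we stop it if it tries to exceed its budget.

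Below, vectors $e$ with distinct subscripts are orthonormal. Let $b=e_0$ and $\rho=\eta/\alpha\le1/5$. Define $\psi(y)=\frac12(1-y)^2+\alpha y$ and $\psi_*=\alpha-\alpha^2/2$. Completing squares shows that, for all real $y$,

$$\psi(y)=\psi_*+\tfrac12(y-1+\alpha)^2,\qquad\psi(y)+\tfrac14y^2\ge\psi_*+2\delta. \tag{8}$$

Consider (i). Let $n=\lfloor1/(2\rho^2)\rfloor$. The release budget $1/(10\rho^2)$ is at most $n/4$. Choose an ordered pair $(j_1,j_2)$ of distinct indices uniformly at random, and set

$$a_j=\rho e_0+\tfrac12e_j\quad(j\ne j_2),\qquad a_{j_2}=\rho e_0-\tfrac12e_{j_1}.$$

All columns have the same norm, and $\|A^tb\|_\infty=\rho$. For $x\in\mathbb R^n$, let

$$y=\rho\sum_j(x)_j,\qquad q(x)=\bigl((x)_{j_1}-(x)_{j_2}\bigr)^2+\sum_{j\ne j_1,j_2}(x)_j^2.$$

We have $y^2\le n\rho^2\|x\|^2\le\frac12\|x\|^2$ and $q(x)\le2\|x\|^2$. So $\|Ax\|^2=y^2+q(x)/4\le\|x\|^2$, and the instance is normalized.

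Next, $F(x)\ge\psi(y)+q(x)/8$, with equality when $x\ge0$. By (8), the minimum of $F$ is $\psi_*$. It is attained only when $(x)_{j_1}=(x)_{j_2}=(1-\alpha)/(2\rho)$ and all other coordinates vanish.

Suppose that $(x)_{j_1}=(x)_{j_2}=0$. Then $q(x)=\|x\|^2\ge2y^2$, so $x$ has error at least $2\delta$ by (8). Also, $(\nabla f(x))_j=\rho(y-1)+(x)_j/4$ for every $j$. Thus the answers do not depend on $(j_1,j_2)$ until one of these two indices is released. When given these answers, the algorithm releases a fixed set of at most $n/4$ indices. With probability at least $1/2$, that set contains neither $j_1$ nor $j_2$. This proves (i).

Consider (ii). Let $L=\bigl\lfloor\frac12(\frac{1-\alpha}{36\eta})^{2/3}\bigr\rfloor\ge1$ and $T=2L$. Then $3\eta T^{3/2}\le(1-\alpha)/12$. Let $g=T^{-1/2}\sum_{i=1}^Te_i$, and define the chain

$$c_0=\rho(e_0-g),\qquad c_1=\tfrac13e_1,\qquad c_i=\tfrac13(e_i-e_{i-1})\quad(2\le i\le T).$$

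For $i\in[T]$ and $l\in[2Q]$, define the dummy vector $d_{i,l}=\|c_i\|\,e_{i,l}$. Choose $\pi_1,\dots,\pi_T$ independently and uniformly from $[2Q]$. Column 0 of $A$ is $c_0$. Column $(i,l)$ is $c_i$ if $l=\pi_i$, and $d_{i,l}$ otherwise.

The column norms do not depend on $\pi$. The matrix $[c_1\cdots c_T]$ has norm at most $2/3$. The dummies have norm less than $2/3$ and are orthogonal to all other columns. Hence $\|A\|\le\sqrt2\rho+2/3<1$. Since $\|A^tb\|_\infty=\rho$, the instance is normalized.

Observe that $g=\sum_{i=1}^T3(T-i+1)T^{-1/2}c_i$, and these coefficients sum to at most $3T^{3/2}$. The representation $(1-\alpha)e_0=(1-\alpha)(c_0/\rho+g)$ therefore gives

$$F(x_*)\le\psi(1-\alpha)+3(1-\alpha)\eta T^{3/2}\le\psi_*+\delta.$$

Now suppose that $x$ uses none of $c_{L+1},\dots,c_T$, and let $y=\rho\,(x)_0$. Then $\langle Ax,e_0\rangle=y$, and $\langle Ax,e_i\rangle=-y/\sqrt T$ for $L<i\le T$. So $F(x)\ge\psi(y)+y^2/4\ge\psi_*+2\delta$, and $x$ has error at least $\delta$. It remains to show that, with probability at least $1/2$, none of $c_{L+1},\dots,c_T$ is released.

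Let $A^{(t)}$ be obtained from $A$ by replacing $c_i$ with $d_{i,\pi_i}$ for all $i>t$. This matrix depends only on $\pi_1,\dots,\pi_t$. Simulate the algorithm as follows. When exactly $t$ gradient queries have been made, answer releases from $A^{(t)}$ and answer the next gradient query from $A^{(t+1)}$.

Call a release of $(i,l)$ made at such a time *lucky* if $i>t$ and $l=\pi_i$. The simulated history up to this release is determined by $\pi_1,\dots,\pi_t$. Each release is therefore lucky with probability at most $1/(2Q)$. With probability at least $1/2$, no release is lucky.

Assume that this is the case. Every column released before query $t+1$ is then one of $c_0,\dots,c_t$ or a dummy $d_{i,l}$ with $l\ne\pi_i$. Each such release was answered correctly for $A$, and the column is the same in $A^{(t+1)}$. At query $t+1$, the vector $Ax-b$ is a linear combination of these columns and $e_0$. It is thus orthogonal to both $c_i$ and $d_{i,\pi_i}$ for every $i\ge t+2$. These are the only columns in which $A^{(t+1)}$ and $A$ differ, so the two matrices give the same gradient.

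By induction, the simulation is the true run on $A$. It makes at most $L$ gradient queries, so it releases no $c_i$ with $i>L$. This proves (ii). ∎

For fixed $\alpha$ and every target error in $[0,\delta)$, Theorems 1 and 2 show that the optimal dimension-free bounds are $\Theta(\eta^{-2})$ releases and $\Theta(\eta^{-2/3})$ gradient queries. AWS attains both at once.

## Appendix A. Bounds for the original DWS

In this appendix, $x_r$, $u_r$, $v_r$, and $\Delta_r$ refer to DWS [5]. It starts from $x_0=0$, and $W_1$ consists of the $p_0\ge1$ indices with the largest $|(u_0)_j|$. Let $E_r=\{j:|(u_r)_j|>\eta\}$. DWS stops when $E_r=\emptyset$. Otherwise, for $r\ge1$, $W_{r+1}$ consists of $\operatorname{supp}(x_r)$ and the $\tau_{r+1}$ indices of $E_r$ with the largest $|(u_r)_j|$. Its step size rule ensures

$$1\le\tau_{r+1}\le\min\{h^r\tau,\;k,\;|E_r|\}.$$

The first lemma below is the standard greedy analysis [8, 18] applied to DWS. We include it to justify the benchmark used in the introduction. It gives $O(\tau/\varepsilon)$ releases after $W_1$ when $h\le2^{O(\varepsilon)}$, and $O(k/\varepsilon)$ for every $h$.

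**Lemma 9.** *If $\Delta_\kappa>\varepsilon/\eta^2$, then $\kappa<1/(2\varepsilon)$ and $\sum_{r=2}^{\kappa+1}\tau_r\le\frac1{2\varepsilon}\min\{h^{1/(2\varepsilon)}\tau,\,k\}$.*

*Proof.* Lemma 2 holds for DWS because $\operatorname{supp}(x_r)\subseteq W_{r+1}$. Inequality (5) holds because $W_{r+1}$ contains an index with the largest violation. By Lemma 2(iv) and (2), $\Delta_r\le v_r\|x_*\|_1\le v_r/(2\eta)$. Then (5) gives $\Delta_r-\Delta_{r+1}\ge2\eta^2\Delta_r^2$, so $1/\Delta_{r+1}-1/\Delta_r\ge2\eta^2$ for $r<\kappa$. Hence $2\eta^2\kappa\le1/\Delta_\kappa<\eta^2/\varepsilon$. The second claim follows from the step size rule. ∎

The next lemma shows that no choice of $h$ and $\tau$ gives DWS the iteration bound of Theorem 1.

**Lemma 10.** *Fix $\alpha\in(0,1)$ and $p_0\ge2$, and let DWS break ties in favor of smaller indices. For every sufficiently small $\eta$, there is a normalized instance on which DWS needs $\Omega(\eta^{-2})$ iterations to reach a minimizer, for all $h$ and $\tau$.*

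*Proof.* Let $m=\lfloor\alpha^2/(2\eta^2)\rfloor-1\ge p_0$. For a small $\xi>0$, let $\beta=\sqrt{1-m\xi^2}$, and define $\rho$ by $\rho\beta+\xi/3=\eta/\alpha$. With $c_1=\frac13e_1$ and $c_j=\frac13(e_j-e_{j-1})$ for $2\le j\le m$, set

$$b=\beta e_0+\xi\sum_{i=1}^me_i,\qquad a_0=\rho e_0,\qquad a_j=\rho e_0+c_j\quad(j\in[m]).$$

The columns are linearly independent, and $\|b\|=1$. Coordinate 1 of $A^tb$ equals $\eta/\alpha$, and all other coordinates equal the smaller positive number $\rho\beta$. As $\xi\to0$, we have $\rho\to\eta/\alpha$. For small $\xi$, it follows that $\|A\|^2\le(m+1)\rho^2+4/9\le1$. So the instance is normalized, and $W_1=\{0,\dots,p_0-1\}$.

For $t\in[m]$, define $z_t$ by $(z_t)_j=3\xi(t-j+1)$ for $1\le j\le t$ and $(z_t)_j=0$ for $j>t$. Choose $(z_t)_0$ so that $\rho\sum_{j=0}^m(z_t)_j=\beta-\eta/\rho$. The right side tends to $1-\alpha$ as $\xi\to0$. Hence, for small $\xi$, $(z_t)_0>0$ for every $t$. A direct calculation gives

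$$b-Az_t=(\eta/\rho)e_0+\xi\sum_{i=t+1}^me_i.$$

All coordinates of $A^t(b-Az_t)$ therefore equal $\eta$, except that coordinate $t+1$ equals $\eta+\xi/3$ when $t<m$. By Lemma 1 and linear independence, $z_t$ is the unique optimal vector for $\{0,\dots,t\}$. Its support is that whole set, and its only violated index is $t+1$ when $t<m$.

It follows that DWS visits $z_{p_0-1},z_{p_0},\dots,z_m$ in turn, and only $z_m$ minimizes $F$. This takes $m-p_0+2=\Omega(\eta^{-2})$ iterations. ∎
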